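# Semismooth Newton Methods for Obstacle-type Quasi-variational Inequalities without Exact Contact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for obstacle-type quasi-variational inequalities is built on the contact set of an exactly solved obstacle problem. We show that this set is not needed. Given any approximate solution with a known energy-norm error, it suffices to use the set on which the approximate gap is below a computable threshold. We prove a sharp estimate for the resulting Newton remainder, in which the relative solver error enters with exponent $1/3$. Alternatively, one may differentiate a penalized or discretized obstacle problem in place of the exact one. This covers Lagrange elements of any fixed degree on arbitrary shape-regular meshes. Both choices give global $q$-superlinear convergence in function space under a contraction assumption. On a fixed mesh, they give superlinear convergence down to the discretization error, uniformly in the mesh and the penalty parameter. We do not assume strict complementarity, nondegeneracy, or a discrete maximum principle.

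## 1 Introduction

We study the numerical solution of quasi-variational inequalities (QVIs) of the form

$$
u\in H_0^1(\Omega),\quad u\le \Phi_0+\Phi(u),\quad \langle-\Delta u-f,v-u\rangle\ge0\quad\forall v\in H_0^1(\Omega),\ v\le\Phi_0+\Phi(u). \tag{Q}
$$

Let $S$ map $\phi$ to the solution of the obstacle problem with upper bound $\Phi_0+\phi$. Then (Q) is the fixed-point equation $u=H(u)$ with $H:=S\circ\Phi$. Alphonse, Christof, Hintermüller, and Papadopoulos [1] proved that a safeguarded semismooth Newton method solves this equation $q$-superlinearly in function space if $\Phi$ is a smoothing, Newton differentiable contraction. Their analysis rests on the Newton differentiability results of Christof and Wachsmuth [4, 5].

The method of [1] tolerates errors in the *values* of $S$; see [1, Remark 2.14]. Its Newton steps, however, are measured against a derivative defined by the *exact contact set* of $S(\Phi(u_i))$. A bound on the error in the values does not determine this set, since an arbitrarily small perturbation can change it from $\Omega$ to $\emptyset$.

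The computations in [1] use the active nodes of a lowest-order discretization instead. Their mesh-independence is observed, but the only uniform iteration bound proved there is the linear one of the fixed-point iteration. Higher-order elements are left open, and a variant based on penalization is reported to slow down as the penalty parameter tends to zero [1, §4.1].

This leads to the question of the present paper: *does superlinear convergence survive if the contact set is known only through an approximate solution of the obstacle problem?* We show that it does, as soon as the error in the values is small compared with the current residue. The approximate derivatives need not be close to the exact one.

Several earlier works are related.

- Nochetto [11] recovers free boundaries from shifted level sets of a discrete solution, using maximum-norm error bounds and nondegeneracy. We borrow the idea of a threshold, but do not try to recover the set.
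- Hertlein et al. [8] approximate generalized derivatives of the obstacle problem for use in bundle methods.
- Alphonse and Wachsmuth [2] show that derivatives of penalized problems have limits, in the weak operator topology, in a Bouligand differential. This does not say how small the penalty parameter must be for a Newton step to succeed.
- Finite-dimensional smoothing Newton methods rely on Jacobian consistency [3] or on joint semismoothness in the smoothing parameter [13].
- The mesh-independence theorem of Hintermüller and Ulbrich [9] concerns superposition operators and assumes strict complementarity.

As far as we know, no superlinear convergence result for (Q) allows an inexact contact set. Inexact inner solves are also of practical interest, as active set solvers for the obstacle problem are strongly mesh-dependent [12].

### 1.1 Main results

- **Theorem 3.4** treats an arbitrary solver. Let $t$ be the size of the perturbation, $\varepsilon$ the energy-norm error of the solver, and $\eta$ the threshold. For perturbations in $L^p$ with $p>d/2$, thresholding adds at most $C((\eta/t)^{1/2}+\varepsilon/\eta)$ to the relative Newton remainder. **Proposition 3.5** shows that both terms are sharp for $d\ge2$. The best choice, $\eta=\varepsilon^{2/3}t^{1/3}$, costs $(\varepsilon/t)^{1/3}$.

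- **Theorem 3.8** shows that the derivative of a penalty, barrier, or finite element approximation is a valid Newton derivative of the exact problem whenever its values are accurate to $o(t)$.

- **Theorem 4.2** deduces global $q$-superlinear convergence for (Q) from either construction. **Corollary 4.4** gives a mesh-independence theorem for the thermoforming QVI with elements of any fixed degree. Section 4.3 explains the slowdown of the penalty variant in [1] by its choice of linearization point.

### 1.2 Notation and basic concepts

Let $\Omega\subset\mathbb R^d$ be nonempty, open, and bounded. We equip $V:=H_0^1(\Omega)$ with the inner product $(v,w):=\int_\Omega\nabla v\cdot\nabla w$ and the norm $\|\cdot\|$. The dual pairing is $\langle\cdot,\cdot\rangle$, and the norms of $V^*$ and $L^p(\Omega)$ are $\|\cdot\|_*$ and $\|\cdot\|_p$. The space $Y_p:=\{v\in V\mid\Delta v\in L^p(\Omega)\}$ carries the graph norm.

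Pointwise relations hold almost everywhere. We set $v_\pm:=\max(\pm v,0)$ and say that $z$ lies *between $0$ and $v$* if $-v_-\le z\le v_+$. Recall that $v\mapsto v_+$ is continuous on $V$ and that $\nabla v=0$ on $\{v=0\}$. The letter $C$ denotes a generic constant.

## 2 Semismooth Newton methods with inexact derivatives

We first isolate what an approximate derivative has to achieve.

**Assumption 2.1.** $X$ is a Banach space, and $H\colon X\to X$ is $\gamma$-Lipschitz with $\gamma\in[0,1)$. Its fixed point is $\bar x$, and $R:=\mathrm{Id}-H$.

**Definition 2.2 (Consistent models).** A *model* of $H$ is a tuple $(x,\varepsilon,\tilde H,\tilde G)\in X\times(0,\infty)\times X\times\mathcal L(X,X)$ with $\|\tilde H-H(x)\|_X\le\varepsilon$ and $\|\tilde G\|\le\gamma$. A family $\mathcal M$ of models is *consistent at* $\bar x$ if

$$
\|H(x)-H(\bar x)-\tilde G(x-\bar x)\|_X=o(\|x-\bar x\|_X)
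$$

along every sequence in $\mathcal M$ with $x\to\bar x$ and $\varepsilon/\|x-\bar x\|_X\to0$.

We use the same terms for a map whose reference point is not a fixed point. The following method is Algorithm 2 of [1], with every exact quantity replaced by a model.

**Algorithm 1.** Choose $x_0\in X$ and $\{\tau_i\}\subset(0,1/2]$ with $\tau_i\to0$. For $i=0,1,\dots$:

1. Choose $(x_i,\varepsilon_i,\tilde H_i,\tilde G_i)\in\mathcal M$. Set $x_B:=\tilde H_i$ and $\tilde r_i:=\|x_i-x_B\|_X$.
2. Compute $x_N$ with $\|x_i-x_B+(\mathrm{Id}-\tilde G_i)(x_N-x_i)\|_X\le\tau_i\tilde r_i$.
3. Evaluate $\|R(x_N)\|_X$ and $\|R(x_B)\|_X$ up to an error $\varepsilon_i$. Let $x_{i+1}$ be the candidate with the smaller computed value.

**Theorem 2.3 (Convergence of Algorithm 1).** *Suppose that Assumption 2.1 holds and that $\mathcal M$ is consistent at $\bar x$.*

*i) If $\varepsilon_i\le\tau_i\tilde r_i$ for all $i$, then $x_i\to\bar x$ $q$-superlinearly for every $x_0$.*

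*ii) For all $\theta\in(0,1)$ and $r^*>0$, there is $J\in\mathbb N$ with the following property. If $\|R(x_0)\|_X\le r^*$ and $\varepsilon_i=\varepsilon$ for all $i$, then*

$$
\|R(x_i)\|_X\le\max\Big(\theta^{\,i-J}r^*,\ \frac{5\varepsilon}{1-\gamma}\Big)\qquad\forall i.
$$

*The number $J$ depends neither on $\varepsilon$ nor on the models chosen from $\mathcal M$. For $\varepsilon\le1$, all points $x_i,x_B,x_N$ lie in a ball $U$ around $\bar x$ whose radius depends only on $r^*$ and $\gamma$.*

The proof follows the inexact Newton arguments of [1, 6] and is given in Appendix B. Two comments are in order.

- **Choice of the accuracy.** Unless $x_i=\bar x$, the condition in i) is met after finitely many halvings of $\varepsilon_i$. The computable number $\tilde r_i+\varepsilon_i$ bounds $\|R(x_i)\|_X$ and can be used for termination.
- **Fixed accuracy.** Since $\theta$ is arbitrary, ii) shows that the level $5\varepsilon/(1-\gamma)$ is reached in $o(|\ln\varepsilon|)$ steps. We make no claim about the speed of convergence to a discrete solution below this level.

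## 3 Inexact derivatives for the obstacle problem

### 3.1 The solution operator

**Assumption 3.1.**

i) $\Phi_0\colon\Omega\to(-\infty,\infty]$ is measurable, and $K:=\{v\in V\mid v\le\Phi_0\}$ is nonempty;

ii) $\max(1,2d/(d+2))<p\le\infty$, so that $L^p(\Omega)$ embeds compactly into $V^*$.

For $F\in V^*$, let $S_0(F)\in K$ and $\Lambda(F):=F+\Delta S_0(F)$ be the solution and multiplier of the obstacle problem, that is,

$$
\langle\Lambda(F),v-S_0(F)\rangle\le0\qquad\forall v\in K.
$$

The maps $S_0\colon V^*\to V$ and $\Lambda\colon V^*\to V^*$ are nonexpansive, and $\langle\Lambda(F),v\rangle\ge0$ for $v\ge0$. Throughout this section, we fix $\bar F\in V^*$ and set $\bar y:=S_0(\bar F)$.

**Lemma 3.2 (Mignot [10]; see [5, Proposition 3.4]).** *The map $S_0$ is Hadamard directionally differentiable. Let $\mathcal K$ be the intersection of $\ker\Lambda(\bar F)$ with the tangent cone of $K$ at $\bar y$. Then $\delta:=S_0'(\bar F;g)$ satisfies*

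$$
\delta\in\mathcal K,\qquad \|\delta\|^2=\langle g,\delta\rangle,\qquad \langle g,z\rangle\le(\delta,z)\quad\forall z\in\mathcal K.
$$

Hadamard differentiability is uniform on compact sets of directions. Hence

$$
\omega(t):=\sup_{0<\|g\|_p\le t}\frac{\|S_0(\bar F+g)-\bar y-S_0'(\bar F;g)\|}{\|g\|_p}\to0\qquad\text{as }t\to0.
$$

**Lemma 3.3 (Differences of solutions).** *Let $F\in V^*$ and $\|g\|_p\le t$. Put $\delta:=S_0(F+g)-S_0(F)$ and $\mu:=\Lambda(F+g)-\Lambda(F)=g+\Delta\delta$. The following holds with $C=C(\Omega,p)$.*

*i) $(\delta,z)\le\int gz$ for all $z\in V$ between $0$ and $\delta$. In particular, $g\ge0$ implies $\delta\ge0$.*

*ii) If $e\in V$, $\|e\|\le\eta\le t$, and $b:=\eta+|e|$, then $\|\min(\delta_\pm,b)\|^2\le Ct\eta$.*

*iii) If $p>d/2$, then $|\langle\mu,v\chi\rangle|\le Ct\|v\|\|\chi\|$ for all $v,\chi\in V\cap L^\infty(\Omega)$.*

*Proof.* i) Both $S_0(F+g)-z$ and $S_0(F)+z$ belong to $K$. Testing the two variational inequalities with them gives $\langle\mu,z\rangle\ge0$. For the last assertion, take $z=-\delta_-$.

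ii) Put $z:=\min(\delta_+,b)\in V$. By i), $(\delta,z)\le t\|b\|_{p'}\le Ct\eta$, where $p'$ is the conjugate exponent. Moreover,

$$
\|z\|^2-(\delta,z)=\int_{\{\delta\ge b\}}(\nabla b-\nabla\delta)\cdot\nabla b\le\|e\|^2+\|\delta\|\|e\|\le Ct\eta.
$$

For $\delta_-$, exchange the roles of $F$ and $F+g$.

iii) Let $w:=(-\Delta)^{-1}|g|\ge0$. Taking $z=(\delta-w)_+$ in i) gives $\delta\le w$, and likewise $-\delta\le w$. Stampacchia's bound $\|w\|_\infty\le C\|g\|_p$ [7, Theorem 8.16] yields $\|\delta\|_\infty\le Ct$.

Now take $z=\delta v^2/\|v\|_\infty^2$ in i). This gives

$$
\int v^2|\nabla\delta|^2\le\int g\delta v^2-2\int\delta v\,\nabla\delta\cdot\nabla v.
$$

Young's inequality and the embedding $V\hookrightarrow L^{2p'}(\Omega)$ imply $\int v^2|\nabla\delta|^2\le Ct^2\|v\|^2$. The same holds for $\chi$. It remains to insert these bounds into

$$
\langle\mu,v\chi\rangle=\int gv\chi-\int\nabla\delta\cdot(v\nabla\chi+\chi\nabla v).\qquad\square
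$$

### 3.2 Thresholded contact sets

Given any $\tilde y\in V$ and a threshold $\eta$, define

$$
\tilde A:=\{\Phi_0-\tilde y\le\eta\},\qquad \tilde V:=\{v\in V\mid v=0\text{ on }\tilde A\}.
$$

For $g\in V^*$, let $\tilde Zg\in\tilde V$ solve

$$
(\tilde Zg,v)=\langle g,v\rangle\qquad\forall v\in\tilde V. \tag{3.1}
$$

This is the Poisson problem outside $\tilde A$. The function $\tilde y$ need not be feasible and need not solve any equation.

Set $p_*:=2d/(d+2)$. Define $\sigma:=1$ if $p>d/2$, and $\sigma:=1-p_*/p$ otherwise. The second case occurs only for $d\ge3$.

**Theorem 3.4 (Newton remainder of a thresholded contact set).** *Suppose that Assumption 3.1 holds. Let $\|g\|_p\le t$, $y:=S_0(\bar F+g)$, $\|\tilde y-y\|\le\varepsilon$, and $0<\varepsilon\le\eta\le t$. Then, with $C=C(\Omega,p)$,*

$$
\|S_0(\bar F+g)-S_0(\bar F)-\tilde Zg\|\le Ct\Big(\omega(2t)+\Big(\frac\eta t\Big)^{1/2}+\Big(\frac\varepsilon\eta\Big)^{\sigma}\Big). \tag{3.2}
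$$

*Proof.* Put $F:=\bar F+g$, $\delta:=y-\bar y$, $\mu:=g+\Delta\delta$, and $e:=\tilde y-y$. Since $-\tilde Z\Delta$ is the orthogonal projection onto $\tilde V$,

$$
\|\delta-\tilde Zg\|\le\operatorname{dist}(\delta,\tilde V)+\sup\{\langle\mu,v\rangle\mid v\in\tilde V,\ \|v\|\le1\}. \tag{3.3}
$$

The first term is the price of including too much in $\tilde A$. The second is the price of including too little.

*Step 1: the first term.* Let $y_j:=S_0(\bar F+j|g|)$ for $j=1,2$, and put $z:=y_2-y_1$ and $\delta_0:=S_0'(\bar F;|g|)$. Monotonicity gives $y\le y_1\le y_2$. Hence

$$
0\le z\le\Phi_0-y,\qquad\|z-\delta_0\|\le3t\,\omega(2t).
$$

The function $\zeta:=(\delta-z)_+$ satisfies $0\le\zeta\le\delta_+$, so $\bar y+\zeta\in K$. Therefore $\langle\Lambda(\bar F),\zeta\rangle$ is both nonpositive and nonnegative, and $\zeta\in\mathcal K$. Lemmas 3.3 i) and 3.2 now yield

$$
\|\zeta\|^2=(\delta-z,\zeta)\le\int|g|\zeta-(z,\zeta)\le(\delta_0-z,\zeta).
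$$

Thus $\|\zeta\|\le3t\,\omega(2t)$.

We have $\delta-\zeta=\min(\delta_+,z)-\delta_-$. Both functions on the right are at most $\Phi_0-y$. On $\tilde A$, the latter is at most $b:=\eta+|e|$. Consequently, $\delta-\zeta-\hat z\in\tilde V$ for

$$
\hat z:=\min(\delta_+,z,b)-\min(\delta_-,b).
$$

Lemma 3.3 ii) applies to both $\delta$ and $z$. Since $\|\min(v,w)\|^2\le\|v\|^2+\|w\|^2$, it gives $\|\hat z\|^2\le Ct\eta$. We conclude that

$$
\operatorname{dist}(\delta,\tilde V)\le3t\,\omega(2t)+C(t\eta)^{1/2}.
$$

*Step 2: the second term.* By truncation and splitting into positive and negative parts, it suffices to bound $|\langle\mu,v\rangle|$ for bounded $v\in\tilde V$ with $v\ge0$ and $\|v\|\le1$. Put

$$
\chi:=\min(1,2|e|/\eta),\qquad\hat v:=v(1-\chi)\ge0.
$$

Then $\|\chi\|\le2\varepsilon/\eta$. Where $\hat v>0$, we have $\Phi_0-\tilde y>\eta$ and $|e|<\eta/2$, and hence $\Phi_0-y>\eta/2$. So $y+s\hat v\in K$ for small $s>0$, which implies $\langle\Lambda(F),\hat v\rangle=0$.

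Write $\mu[g']:=\Lambda(F+g')-\Lambda(F)$. The last identity gives $\langle\mu[g'],\hat v\rangle\ge0$ for every $g'\in V^*$. We claim that

$$
\langle\mu[g'],v\rangle\ge-Ct(\varepsilon/\eta)^\sigma\qquad\text{whenever }\|g'\|_p\le t. \tag{3.4}
$$

For $p>d/2$, this follows from $v=\hat v+v\chi$ and Lemma 3.3 iii).

For $p\le d/2$, let $g_1$ equal $g'$ on $\{|g'|\le Lt\}$ and zero elsewhere, where $L>0$. Then

$$
\|\mu[g']-\mu[g_1]\|_*\le C\|g'-g_1\|_{p_*}\le CtL^{1-p/p_*}.
$$

The first case, used with exponent $\infty$, gives $\langle\mu[g_1],v\rangle\ge-CLt\varepsilon/\eta$. Choosing $L=(\eta/\varepsilon)^{p_*/p}$ proves (3.4).

Finally, $\mu=-\mu[-g]$ and

$$
\|\mu[g]-\mu\|_*=\|S_0(\bar F+2g)-2S_0(\bar F+g)+\bar y\|\le4t\,\omega(2t).
$$

Applying (3.4) to $g'=-g$ and to $g'=g$ bounds $\langle\mu,v\rangle$ from above and from below. We obtain $|\langle\mu,v\rangle|\le4t\,\omega(2t)+Ct(\varepsilon/\eta)^\sigma$, and (3.2) follows from (3.3). $\square$

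The threshold must thus lie between the solver error and the size of the perturbation. Neither restriction can be relaxed.

**Proposition 3.5 (Sharpness).** *Let $\Omega$ be the unit ball, $d\ge2$, and $\bar F=0$. There is $c_0=c_0(d,p)>0$ such that, for all $t,\varepsilon,\eta>0$, one can choose $\Phi_0$, $g$, and $\tilde y$ with $\omega\equiv0$, $\|g\|_p=t$, $\|\tilde y-S_0(g)\|\le\varepsilon$, and*

$$
\|S_0(g)-S_0(0)-\tilde Zg\|\ge c_0t\,\min\Big(1,\max\Big(\Big(\frac\eta t\Big)^{1/2},\frac\varepsilon\eta\Big)\Big).
$$

*For $\varepsilon\le t$, the right-hand side is at least $c_0t(\varepsilon/t)^{1/3}$, whatever the threshold.*

*Proof.* We give one example for each term. In both, $K$ is a cone, so $S_0$ is positively homogeneous and $\omega\equiv0$. Put $t':=t|\Omega|^{-1/p}$ and $w_0:=(-\Delta)^{-1}1=(1-|x|^2)/(2d)$.

First let $\Phi_0=0$, $g=-t'$, and $\tilde y=S_0(g)=-t'w_0$. Then $\tilde A=\{w_0\le\eta/t'\}$ is a boundary shell of width comparable to $\min(1,\eta/t)$. On it, $\nabla\tilde Zg=0$. The remainder is therefore at least

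$$
t'\|\nabla w_0\|_{L^2(\tilde A)}\ge c_0t\min(1,\eta/t)^{1/2}.
$$

Next let $\eta':=\max(\eta,\varepsilon)$. Let $w_r\in V$ be the function of least norm with $w_r\ge1$ on the ball $B_r$ centered at the origin. Since $d\ge2$, there is $r$ with $\|w_r\|=\varepsilon/(2\eta')\le1/2$, and this $r$ is bounded away from $1$. Choose $\Phi_0=0$ on $\bar B_r$, $\Phi_0=\infty$ elsewhere, $g=t'$, and $\tilde y=S_0(g)-2\eta'w_r$.

Then $\tilde A$ is a null set, so $\tilde Zg=t'w_0$. On $B_r$, we have $\tilde Zg-S_0(g)\ge t'(1-r^2)/(2d)$. The minimality of $w_r$ gives $\|\tilde Zg-S_0(g)\|\ge c_0t\varepsilon/\eta'$.

The last assertion follows from $\max(a,b)\ge a^{2/3}b^{1/3}$. $\square$

### 3.3 Derivatives of penalized and discretized problems

Many solvers come with a derivative of their own, and then no threshold is needed. A *surrogate* is a map $\tilde S\colon V^*\to W$, $F\mapsto y$, into a closed subspace $W\subset V$, defined by

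$$
(y,v)+\int lv\,d\nu=\langle F,v\rangle\qquad\forall v\in W, \tag{3.5}
$$

where the measure $\nu$, the multiplier $l$, and an associated slope $c$ are of one of the following types.

**(P) Penalization in a Galerkin space.** Here $\nu$ is the Lebesgue measure and $l=\beta(y-\Phi_0)$. The function $\beta$ is convex, nondecreasing, $\rho^{-1}$-Lipschitz, and zero on $[-\infty,0]$. The slope is a measurable selection $c\in\partial\beta(y-\Phi_0)$, with $c=0$ where $\Phi_0=\infty$. The orthogonal projection $\Pi$ onto $W$ is required to satisfy

$$
\|v-\Pi v\|_2^2\le C_0\rho\|v\|^2\qquad\forall v\in V. \tag{3.6}
$$

This holds for $W=V$. On a convex domain, it holds for finite elements of arbitrary degree under the usual coupling $h^2\le C\rho$.

**(L) Nodal conditions for Lagrange elements.** Here $W$ is the Lagrange space of degree $m$ on a conforming, shape-regular, affine mesh of $\Omega$ by simplices or parallelotopes. The measure $\nu$ counts the interior nodes $x_j$. At each node, one of two conditions is imposed.

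- *Constraint:* $y(x_j)\le b_j$, $l(x_j)\ge0$, and $l(x_j)=0$ if $y(x_j)<b_j$. The slope is $c(x_j)=\infty$ if $y(x_j)=b_j$, and $c(x_j)=0$ otherwise.
- *Penalty or barrier:* $l(x_j)=\beta_j(y(x_j))$ and $c(x_j)\in\partial\beta_j(y(x_j))$. The function $\beta_j$ is convex and nondecreasing on $(-\infty,b_j)$, and it tends to $\infty$ at $b_j$ if $b_j<\infty$.

No coupling with the mesh size is required for type (L).

We fix $C_0$, $m$, and the shape-regularity constant once and for all. In each case, (3.5) characterizes the minimizer of a strongly convex functional, and $\tilde S$ is nonexpansive.

Set $q(v,w):=\int cvw\,d\nu$ and $q(v):=q(v,v)$, with $\infty\cdot0=0$, and let $D:=\{v\in W\mid q(v)<\infty\}$. The *derivative* $\xi=\tilde Z(F)g\in D$ of the surrogate is defined by

$$
(\xi,v)+q(\xi,v)=\langle g,v\rangle\qquad\forall v\in D. \tag{3.7}
$$

For nodal constraints, this amounts to deleting the rows and columns of the active nodes.

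**Remark 3.6.** These operators need not approximate the exact derivative. For $\Phi_0=0$ and $F=0$, the contact set is $\Omega$, and the derivative of $S_0$ used in [1] is zero. Every differentiable penalty with $W=V$ gives $\tilde Z(0)=(-\Delta)^{-1}$, for all $\rho$.

The key fact is that two matching one-sided difference quotients determine the derivative of a surrogate. The use of the identity $\|\delta\|^2=\langle g,\delta\rangle$ to obtain energy-norm convergence goes back to [5, §4]. The argument there starts from the pointwise convexity of $S_0$ [4], which is not available without a discrete maximum principle.

**Lemma 3.7.** *Let $\tilde S_n$ be surrogates, $F_n\in V^*$, $t_n>0$, and $g_n\to g$ in $V^*$. Suppose that, for $s=\pm1$,*

$$
\delta_n^s:=\frac{\tilde S_n(F_n+st_ng_n)-\tilde S_n(F_n)}{t_n}\to s\delta\quad\text{in }V,
$$

*where $\|\delta\|^2=\langle g,\delta\rangle$. Then $\tilde Z_n(F_n)g_n\to\delta$ in $V$.*

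*Proof.* We may assume that all surrogates are of the same type. Let $c_n,q_n,D_n$ belong to $F_n$, let $\mu_n^s$ be the difference quotients of the multipliers, and put $\mu:=g+\Delta\delta$. By (3.5),

$$
\int\mu_n^sv\,d\nu_n=s\langle g_n,v\rangle-(\delta_n^s,v)\qquad\forall v\in W_n. \tag{3.8}
$$

Taking $v=\delta_n^s$ shows that

$$
\vartheta_n:=\sum_{s=\pm1}\int\mu_n^s\delta_n^s\,d\nu_n\to0.
$$

Monotonicity gives $\mu_n^s\delta_n^s\ge0$. Convexity gives $\mu_n^s\ge c_n\delta_n^s$ where $c_n<\infty$, and we have $\delta_n^s\le0$ where $c_n=\infty$. It follows that, $\nu_n$-almost everywhere,

$$
c_n(\delta_n^s)_+^2\le\mu_n^s\delta_n^s,\qquad\quad(\mu_n^s)_-^2\le c_n\mu_n^s\delta_n^s\quad\text{where }c_n<\infty. \tag{3.9}
$$

Let $\Pi_n$ denote the orthogonal projection onto $W_n$ for type (P) and the nodal interpolation for type (L).

*Step 1: there are $z_n\in D_n$ with $z_n\to\delta$ and $q_n(z_n)\to0$.* Put

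$$
\hat z_n:=(\delta_n^{1})_+-(\delta_n^{-1})_+,\qquad z_n:=\Pi_n\hat z_n.
$$

Then $\hat z_n\to\delta$, and $q_n(\hat z_n)\le2\vartheta_n$ by (3.9).

For type (P), we have $\|\hat z_n-z_n\|\le\|\hat z_n-\delta_n^1\|\to0$. Applying (3.6) to $\hat z_n-z_n$ and using $c_n\le1/\rho_n$ gives $q_n(\hat z_n-z_n)\le C_0\|\hat z_n-z_n\|^2\to0$.

For type (L), we have $q_n(z_n)=q_n(\hat z_n)$. Moreover,

$$
z_n-\delta_n^1=\Pi_n\big((-\delta_n^1)_+-(\delta_n^{-1})_+\big)\to0
$$

by Lemma A.1 ii).

*Step 2: $\langle\mu,v_n\rangle\to0$ whenever $v_n\in D_n$ and $\|v_n\|^2+q_n(v_n)\le1$.* Let $w_n$ be either $(v_n)_+$ or $(v_n)_-$. The second inequality in (3.9) and the Cauchy–Schwarz inequality give

$$
\int\mu_n^sw_n\,d\nu_n\ge-\vartheta_n^{1/2}\qquad\text{for }s=\pm1.
$$

Replacing $w_n$ by $\Pi_nw_n$ does not change this integral for type (L). For type (P), it changes it by at most $(C_0\vartheta_n)^{1/2}$, because of (3.6) and $\|\mu_n^s\|_2^2\le\vartheta_n/\rho_n$.

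The functions $\Pi_nw_n$ are bounded in $V$; for type (L), this is Lemma A.1 i). Hence (3.8) yields $s\langle\mu,\Pi_nw_n\rangle\ge-o(1)$ for both signs $s$. Thus $\langle\mu,\Pi_nw_n\rangle\to0$. The claim follows from $v_n=\Pi_n(v_n)_+-\Pi_n(v_n)_-$.

*Step 3: conclusion.* Test (3.7) with $v_n:=\tilde Z_n(F_n)g_n-z_n$. This gives

$$
\|v_n\|^2+q_n(v_n)=\langle\mu,v_n\rangle+\langle g_n-g,v_n\rangle+(\delta-z_n,v_n)-q_n(z_n,v_n).
$$

By Steps 1 and 2, the right-hand side is $o(1)(\|v_n\|^2+q_n(v_n))^{1/2}$. Hence $v_n\to0$. $\square$

**Theorem 3.8 (Newton remainder of a surrogate derivative).** *Suppose that Assumption 3.1 holds. Let $\tilde S_n$ be surrogates, $0<t_n\to0$, $\|g_n\|_p\le t_n$, and $\|F_n-\bar F-g_n\|_*=o(t_n)$. Assume that*

$$
\|\tilde S_n(\bar F+jg_n)-S_0(\bar F+jg_n)\|=o(t_n)\qquad\text{for }j=0,1,2.
$$

*Then*

$$
\|S_0(\bar F+g_n)-S_0(\bar F)-\tilde Z_n(F_n)g_n\|=o(t_n).
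$$

*Proof.* By compactness, it suffices to treat subsequences with $g_n/t_n\to g$ in $V^*$. Put $\delta:=S_0'(\bar F;g)$. Since the surrogates are nonexpansive, Lemma 3.2 gives

$$
\tilde S_n(F_n+(j-1)g_n)=S_0(\bar F+jg_n)+o(t_n)=\bar y+jt_n\delta+o(t_n),\qquad j=0,1,2.
$$

Lemma 3.7, applied to the directions $g_n/t_n$, yields $\tilde Z_n(F_n)g_n=t_n\delta+o(t_n)$. $\square$

## 4 Elliptic obstacle-type QVIs

### 4.1 Convergence without exact contact sets

The map $S$ is nonexpansive on $V$ and satisfies $S(\phi)=\phi+S_0(f+\Delta\phi)$; see [1, Lemmas 3.2, 3.3]. Under the next assumption, $H=S\circ\Phi$ is therefore a contraction, and (Q) has a unique solution $\bar u$.

**Assumption 4.1.**

i) Assumption 3.1 holds and $f\in V^*$;

ii) $\Phi$ is locally Lipschitz from $V$ to $Y_p$ and $\gamma$-Lipschitz from $V$ to $V$, with $\gamma<1$;

iii) $\mathcal M_\Phi$ is a family of models of $\Phi\colon V\to V$ that is consistent at $\bar u$.

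The hypotheses of [1, Theorem 3.7] imply this assumption, with models that use the exact values and Newton derivatives of $\Phi$. In the locally contractive case treated there, one first composes $\Phi$ with the projection onto a ball.

Fix $M>\|\Delta\Phi(\bar u)\|_p$. Given $(u,\varepsilon,\tilde\phi,\tilde G_\Phi)\in\mathcal M_\Phi$ and $\tilde u$ with $\|\tilde u-H(u)\|\le\varepsilon$, set

$$
\tilde G:=(\mathrm{Id}+\tilde Z\Delta)\tilde G_\Phi,
$$

where $\tilde Z$ is chosen by one of two rules.

**(T)** $\tilde Z$ is defined by (3.1) with

$$
\tilde A=\{\Phi_0+\tilde\phi-\tilde u\le\eta\},\qquad\eta:=\varepsilon^{2/3}\|u-\tilde u\|^{1/3}.
$$

**(S)** $\tilde Z=\tilde Z(f+\Delta\tilde\phi)$ is the derivative of a surrogate satisfying $\|\tilde S(f+g)-S_0(f+g)\|\le\varepsilon$ for all $\|g\|_p\le M$.

Rule (T) needs an error bound only at the current iterate. Rule (S) needs an a priori bound.

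**Theorem 4.2 (Convergence of Algorithm 1 for (Q)).** *Suppose that Assumption 4.1 holds. The tuples $(u,\varepsilon,\tilde u,\tilde G)$ obtained from (T) and (S) form a family of models of $H$ that is consistent at $\bar u$. Hence both assertions of Theorem 2.3 apply to (Q). In particular, if $\varepsilon_i\le\tau_i\tilde r_i$, then Algorithm 1 converges $q$-superlinearly to $\bar u$ in $H_0^1(\Omega)$ from every initial guess.*

*Proof.* For $v\in V$, the function $\xi:=-\tilde Z\Delta v$ satisfies $\|\xi\|^2\le(v,\xi)$, by (3.1) or (3.7). Thus $\|v-\xi\|\le\|v\|$. This gives $\|\mathrm{Id}+\tilde Z\Delta\|\le1$ and $\|\tilde G\|\le\gamma$.

Consider a sequence of tuples with $s:=\|u-\bar u\|\to0$ and $\varepsilon=o(s)$. Put $\bar F:=f+\Delta\Phi(\bar u)$ and $g:=\Delta(\Phi(u)-\Phi(\bar u))$. Eventually, $\|g\|_p\le t:=Ls$ for a fixed $L>0$. We have

$$
\begin{aligned}
H(u)-H(\bar u)-\tilde G(u-\bar u)={}&\big[S_0(\bar F+g)-S_0(\bar F)-\tilde Zg\big]\\
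&+(\mathrm{Id}+\tilde Z\Delta)\big[\Phi(u)-\Phi(\bar u)-\tilde G_\Phi(u-\bar u)\big].
\end{aligned} \tag{4.1}
$$

The second term is $o(s)$ by Assumption 4.1 iii).

For (S), the first term is $o(s)$ by Theorem 3.8. Indeed, $\|f+\Delta\tilde\phi-\bar F-g\|_*\le\varepsilon$, and the three loads $\bar F+jg$ eventually lie in the set specified in (S).

For (T), apply Theorem 3.4 to $\tilde y:=\tilde u-\tilde\phi$, whose error is at most $2\varepsilon$. Since

$$
(1-\gamma)s-\varepsilon\le\|u-\tilde u\|\le2s+\varepsilon,
$$

both $(\eta/t)^{1/2}$ and $\varepsilon/\eta$ are of order $(\varepsilon/s)^{1/3}$. In particular, $2\varepsilon\le\eta\le t$ eventually. The first term in (4.1) is therefore at most

$$
Cs\big(\omega(2Ls)+(\varepsilon/s)^{\sigma/3}\big)=o(s).\qquad\square
$$

**Remark 4.3 (Order of convergence).** Rule (T) also preserves higher orders. Suppose that $p>d/2$, that $\omega(t)=O(t^\alpha)$, and that $\Phi$ is evaluated exactly and has a Newton remainder of order $1+\alpha$. Require in addition that $\varepsilon_i\le\tilde r_i^{1+3\alpha}$ and that the relative residue in step 2 is at most $\tilde r_i^\alpha$. Then the last estimate and (B.2) below give convergence of $q$-order $1+\alpha$.

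### 4.2 Mesh-independence for the thermoforming QVI

We now consider the obstacle map of [1, §3.2], namely $\Phi(u):=\varphi T(u)$, where $T=T(u)$ solves

$$
kT-\Delta T=N(\Psi_0+\psi T-u)\ \text{ in }\Omega,\qquad\partial_\nu T=0\ \text{ on }\partial\Omega. \tag{4.2}
$$

Let $\Omega$ be a Lipschitz polytope. We take the remaining assumptions from [1]:

- $k>0$, $0\le\psi\in L^\infty(\Omega)$, and $\Psi_0\in L^r(\Omega)$ for some $r>2$;
- $\varphi\in C^2(\bar\Omega)$ vanishes on $\partial\Omega$;
- $N$ is nonincreasing, Lipschitz, and Newton differentiable, with a Borel derivative $G_N$ taken from its Clarke differential;
- with the Poincaré constant $C_P$, one has $\gamma_0:=C_P\operatorname{Lip}(N)\big(\|\varphi\|_\infty k^{-1/2}+\|\nabla\varphi\|_\infty k^{-1}\big)<1$.

By [1, Theorem 3.9] and its proof, the maps $T\colon V\to H^1(\Omega)$ and $\Phi\colon V\to Y_2$ are Lipschitz, and $\Phi$ is $\gamma_0$-Lipschitz on $V$. We fix $\gamma\in(\gamma_0,1)$ and $p=2$.

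Let $X_h\subset H^1(\Omega)$ be a Lagrange space as in (L), without boundary conditions. Denote its mesh size by $h$ and its interpolation operator by $I_h$. Let $T_h(u)\in X_h$ be the Galerkin solution of (4.2), and put $a_h(u):=\Psi_0+\psi T_h(u)-u$. For $v\in V$, let $\xi_h\in X_h$ solve

$$
\int k\xi_hz+\nabla\xi_h\cdot\nabla z=\int G_N(a_h(u))(\psi\xi_h-v)z\qquad\forall z\in X_h. \tag{4.3}
$$

Define $\Phi_h(u):=I_h(\varphi T_h(u))$ and $G_h(u)v:=I_h(\varphi\xi_h)$. Given any surrogate with $W=X_h\cap V$, the discrete fixed-point map and its derivative are

$$
H_h(u):=\Phi_h(u)+\tilde S(f+\Delta\Phi_h(u)),\qquad\big(\mathrm{Id}+\tilde Z(f+\Delta\Phi_h(u))\Delta\big)G_h(u). \tag{4.4}
$$

For $m=1$ and nodal constraints, this is the scheme of [1, §4.1], up to the interpolation of products with $\varphi$.

Fix $r^*>0$ and the ball $U$ from Theorem 2.3. By a *discretization error* we mean any $\varepsilon>0$ that bounds

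$$
\|T_h(u)-T(u)\|_{H^1},\quad\|\Phi_h(u)-\Phi(u)\|,\quad\|H_h(u)-H(u)\|,\quad\|\tilde S(f+g)-S_0(f+g)\|
$$

for all $u\in U$ and $\|g\|_2\le M$.

**Corollary 4.4 (Mesh- and penalty-independence).** *There is $h_0>0$ such that, for every $\theta\in(0,1)$, there is $J\in\mathbb N$ with the following property. Take any mesh with $h\le h_0$ and any surrogate with discretization error $\varepsilon\le1$. Run Algorithm 1 with (4.4), using the discrete residue $u-H_h(u)$ in step 3, from a point with $\|R(u_0)\|\le r^*$. Then*

$$
\|u_i-\bar u\|\le\frac1{1-\gamma}\max\Big(\theta^{\,i-J}r^*,\ \frac{5\varepsilon}{1-\gamma}\Big)\qquad\forall i.
$$

*Proof.* By Theorem 4.2, it suffices to show that the tuples $(u,\varepsilon,\Phi_h(u),G_h(u))$ with $u\in U$ form a consistent family of models of $\Phi$.

Test (4.3) with $\xi_h$ and use $-\operatorname{Lip}(N)\le G_N\le0$. This gives

$$
\|\xi_h\|_2\le\operatorname{Lip}(N)k^{-1}\|v\|_2,\qquad\|\nabla\xi_h\|_2\le\operatorname{Lip}(N)k^{-1/2}\|v\|_2.
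$$

Hence $\|\varphi\xi_h\|\le\gamma_0\|v\|$. By Lemma A.1 iii), $\|G_h(u)\|\le\gamma_0+Ch\le\gamma$ if $h_0$ is small.

Now let $s:=\|u-\bar u\|\to0$ and $\varepsilon=o(s)$. Take $v=u-\bar u$ in (4.3), and put $a:=a_h(u)$ and $e_h:=T_h(u)-T_h(\bar u)-\xi_h$. Subtracting the three discrete equations gives, for all $z\in X_h$,

$$
\int(k-G_N(a)\psi)e_hz+\nabla e_h\cdot\nabla z=\int\big[N(a)-N(a_h(\bar u))-G_N(a)(a-a_h(\bar u))\big]z.
$$

Replacing $a_h(\bar u)$ by the fixed function $\bar a:=\Psi_0+\psi T(\bar u)-\bar u$ changes the bracket by $O(\varepsilon)$ in $L^2(\Omega)$.

After decreasing $r>2$ so that $H^1(\Omega)\hookrightarrow L^r(\Omega)$, we have $\|a-\bar a\|_r\le C(s+\varepsilon)$. The superposition operator of $N$ is Newton differentiable from $L^r(\Omega)$ to $L^2(\Omega)$ with derivative $G_N$ [14, Theorem 3.49]. The bracket is therefore $o(s)$ in $L^2(\Omega)$, and testing with $e_h$ gives $\|e_h\|_{H^1}=o(s)$. Using Lemma A.1 iii) again, we conclude that

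$$
\|\Phi(u)-\Phi(\bar u)-G_h(u)(u-\bar u)\|\le\|I_h(\varphi e_h)\|+2\varepsilon=o(s).\qquad\square
$$

### 4.3 The linearization point in penalty methods

Theorem 4.2 covers the Moreau–Yosida penalty of [1], uniformly in $\rho$. This does not contradict the slowdown reported there. Method (C2) of [1, §4.1] evaluates the slope $c$ at the iterate $u_i$, whereas (3.7) evaluates it at the output $\tilde u$ of the penalized problem. If $u_i<\Phi_0+\Phi(u_i)$, the first choice gives $c=0$. Then $\tilde G=0$, and the Newton step is a plain fixed-point step.

This can persist for arbitrarily many iterations, even in exact arithmetic. Take

$$
\Omega=(0,1),\quad\Phi_0=0,\quad f=\pi^2\sin(\pi x),\quad\Phi=\gamma\pi^2(-\Delta)^{-1},\quad\beta(s)=s_+/\rho,\quad W=V,
$$

with $\gamma\in(0,1)$. An iterate $u_i=-a_i\sin(\pi x)$ with $a_i>0$ is strictly feasible. Evaluating the slope at $u_i$ therefore gives

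$$
a_{i+1}=\gamma(1-\kappa)a_i-\kappa,\qquad\kappa:=\frac{\rho\pi^2}{1+\rho\pi^2}.
$$

Starting from $a_0=1$, the iteration stays in this linear regime for $(1+o(1))\ln\rho/\ln\gamma$ steps as $\rho\to0$. With the slope from (3.7), one exact Newton step solves the penalized QVI. Indeed, the penalized map is affine on the half-line $a>-1/\gamma$, which contains both $a_0$ and the fixed point.

## Appendix A. Estimates for Lagrange elements

**Lemma A.1.** *Let the spaces be as in (L) and Section 4.2. All constants depend only on $d$, $m$, the shape regularity, and, in iii), on $\varphi$.*

*i) $\|I_h(v_+)\|\le C\|v\|$ for $v\in W$.*

*ii) Let $W_n$ be any sequence of such spaces, with interpolation operators $I_n$. If $v_n,v_n'\in W_n$ both converge to $v$ in $V$, then $I_n((v_n)_+-(v_n')_+)\to0$ in $V$.*

*iii) $\|\varphi z-I_h(\varphi z)\|\le Ch\|z\|_{H^1}$ for $z\in X_h$.*

*Proof.* Let $Q$ be a cell of diameter $h_Q$, with nodes $x_j$. By scaling and equivalence of norms, every finite element function $w$ satisfies

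$$
\|w\|_{L^2(Q)}\asymp h_Q^{d/2}\max_j|w(x_j)|,\qquad\|\nabla w\|_{L^2(Q)}\asymp h_Q^{d/2-1}\max_{i,j}|w(x_i)-w(x_j)|. \tag{A.1}
$$

This proves i), cell by cell.

For ii), put $z_n:=I_n((v_n)_+-(v_n')_+)$ and choose $0<s_n\to0$ with $\|v_n-v_n'\|_2=o(s_n)$. We distinguish three kinds of cells.

- If $h_Q\ge s_n$, then (A.1) gives $\|\nabla z_n\|_{L^2(Q)}\le Cs_n^{-1}\|v_n-v_n'\|_{L^2(Q)}$.
- If the nodal values of $v_n$ and $v_n'$ on $Q$ are all nonnegative or all nonpositive, then $z_n$ equals $v_n-v_n'$ or $0$ on $Q$.
- On every remaining cell, the nodal values change sign and $h_Q<s_n$. Then (A.1) gives $\|v_n\|_{L^2(Q)}\le C(s_n\|\nabla v_n\|_{L^2(Q)}+\|v_n-v_n'\|_{L^2(Q)})$.

The contribution of the first two kinds to $\|z_n\|$ tends to zero. Let $E_n$ be the union of the cells of the third kind. Then $\|v\|_{L^2(E_n)}\to0$, so $|E_n\cap\{|v|>a\}|\to0$ for every $a>0$. Since $\nabla v=0$ on $\{v=0\}$, it follows that $\|\nabla v\|_{L^2(E_n)}\to0$. The cellwise form of i) now gives

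$$
\|\nabla z_n\|_{L^2(E_n)}\le C\big(\|\nabla v_n\|_{L^2(E_n)}+\|\nabla v_n'\|_{L^2(E_n)}\big)\to0.
$$

For iii), let $\varphi_Q$ be the value of $\varphi$ at a vertex of $Q$, and let $z_Q$ be the mean of $z$ on $Q$. Write

$$
\varphi z=\varphi_Qz+(\varphi-\varphi_Q)z_Q+(\varphi-\varphi_Q)(z-z_Q).
$$

The first term is reproduced by $I_h$. The interpolation error of the second has a gradient of size at most $Ch_Q|z_Q|$. The third term and its interpolant have gradients of size at most $Ch_Q\|\nabla z\|_{L^\infty(Q)}$. An inverse estimate and summation over the cells complete the proof. $\square$

## Appendix B. Convergence of Algorithm 1

*Proof of Theorem 2.3.* Put $r_i:=\|R(x_i)\|_X$, and note that

$$
(1-\gamma)\|x-\bar x\|_X\le\|R(x)\|_X\le(1+\gamma)\|x-\bar x\|_X.
$$

Step 3 gives $r_{i+1}\le\min(\|R(x_B)\|_X,\|R(x_N)\|_X)+2\varepsilon_i$. Since $\|R(x_B)\|_X\le\varepsilon_i+\gamma(r_i+\varepsilon_i)$, we obtain

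$$
r_{i+1}\le\gamma r_i+4\varepsilon_i. \tag{B.1}
$$

The vector $(\mathrm{Id}-\tilde G_i)(x_N-\bar x)$ is the sum of the residue in step 2, the error $\tilde H_i-H(x_i)$, and the remainder $E_i:=H(x_i)-H(\bar x)-\tilde G_i(x_i-\bar x)$. Hence

$$
r_{i+1}\le\frac{1+\gamma}{1-\gamma}\big(\tau_i(r_i+\varepsilon_i)+\varepsilon_i+\|E_i\|_X\big)+2\varepsilon_i. \tag{B.2}
$$

By consistency, for each $\theta\in(0,1)$ there is $\kappa\in(0,1)$ such that

$$
r_i\le\kappa,\quad\tau_i\le\kappa,\quad\varepsilon_i\le\kappa r_i\qquad\Longrightarrow\qquad r_{i+1}\le\theta r_i. \tag{B.3}
$$

In case i), we have $\varepsilon_i\le\tau_i(r_i+\varepsilon_i)$, so $\varepsilon_i\le2\tau_ir_i$. Then (B.1) gives $r_i\to0$, and (B.3) gives $r_{i+1}/r_i\to0$.

In case ii), put $a:=5\varepsilon/(1-\gamma)$ and $\lambda:=(4+\gamma)/5<1$. By (B.1), $r_i\le a$ implies $r_{i+1}\le a$, and $r_i>a$ implies $r_{i+1}\le\lambda r_i$.

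Consider the steps with $r_i>a$. The premise of (B.3) fails only if $\tau_i>\kappa$, if $\kappa<r_i\le r^*$, or if $5\varepsilon<r_i<\varepsilon/\kappa$. Because $r_i$ decreases by the factor $\lambda$ in each such step, this happens at most $J$ times, with $J$ independent of $\varepsilon$. Hence $r_i>a$ implies $r_i\le\theta^{i-J}r^*$.

Finally, the assertion about $U$ follows inductively from $r_i\le\max(r^*,a)$, $\tilde r_i\le r_i+\varepsilon$, and $\|x_N-x_i\|_X\le2\tilde r_i/(1-\gamma)$. $\square$

## References

[1] A. Alphonse, C. Christof, M. Hintermüller, I. P. A. Papadopoulos. A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities. arXiv:2409.19637 (2024).

[2] A. Alphonse, G. Wachsmuth. Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029 (2024).

[3] X. Chen, L. Qi, D. Sun. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Math. Comp.* 67 (1998).

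[4] C. Christof, G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018 (2021).

[5] C. Christof, G. Wachsmuth. Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289 (2023).

[6] R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982).

[7] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer (2001).

[8] L. Hertlein, A.-T. Rauls, M. Ulbrich, S. Ulbrich. An inexact bundle method and subgradient computations for optimal control of deterministic and stochastic obstacle problems. In: *Non-Smooth and Complementarity-Based Distributed Parameter Systems.* Birkhäuser (2022).

[9] M. Hintermüller, M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.* 101 (2004).

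[10] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22 (1976).

[11] R. H. Nochetto. A note on the approximation of free boundaries by finite element methods. *RAIRO Modél. Math. Anal. Numér.* 20 (1986).

[12] I. P. A. Papadopoulos, M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[13] L. Qi, D. Sun, G. Zhou. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math. Program.* 87 (2000).

[14] M. Ulbrich. *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces.* SIAM (2011).
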